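# Trading Unlabeled Data for Bits in Distributed Kernel Prediction: Minimax Rates up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how accurately one query can be answered when each of $m$ processors stores $\ell$ inputs, $n$ of them labeled, and $W$ bits in total are exchanged with a center. Every processor sees the query, and interaction is unrestricted. We assume bounded outputs, regularity $0<r\le1$ and capacity exponent $0<s\le1$ with $2r+s>1$. In the worst case over kernels and distributions, the mean squared error is at least

$$
(n\min\{m,W\})^{-\frac{2r}{2r+s}}+\min\Big\{\ell^{-2r},\ (nW)^{-\frac{2r}{2r+2s}},\ (\ell W)^{-\frac{2r}{2r+3s}}\Big\}
$$

up to logarithmic factors. For budgets of at least logarithmic size, we attain this rate up to logarithmic factors whenever $r\le1/2$ or $n\ge\ell^{1-s}$. The result identifies a range of budgets in which no protocol improves polynomially on distributed semi-supervised kernel ridge regression. For $r\le1/2$ it also identifies a phase in which unlabeled data serve to select the labeled examples worth transmitting.

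**Keywords:** learning theory, distributed learning, unlabeled data, communication complexity, minimax lower bound

## 1. Introduction

When data are held by many local processors, a prediction can be made without assembling a model. The query is sent to the processors, and a center combines their replies. Chang, Lin and Zhou (2017) showed that locally stored unlabeled data allow more processors to take part in such a scheme.

Suppose that processor $j\in\{1,\dots,m\}$ stores inputs $x_{j1},\dots,x_{j\ell}$ and labels $y_{j1},\dots,y_{jn}$, where $1\le n\le\ell$. Put $N=mn$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$, and write $K_x=K(\cdot,x)$. Their distributed semi-supervised kernel ridge regression (DSKRR) answers a query $x$ by averaging the numbers $\hat f_j(x)$, where

$$
\hat f_j=\frac{\ell}{n}\Big(\lambda\ell I+\sum_{i\le\ell}K_{x_{ji}}\otimes K_{x_{ji}}\Big)^{-1}\sum_{i\le n}y_{ji}K_{x_{ji}}. \tag{1}
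$$

Under the regularity and capacity conditions recalled in Section 2, they obtained the optimal rate $N^{-2r/(2r+s)}$ provided that

$$
n\ge N^{\frac{1-s}{2r+s}}\qquad\text{and}\qquad \ell\ge N^{\frac{1+s}{2r+s}}. \tag{2}
$$

This is their condition (9), written in terms of local sample sizes.

Unlabeled data thus act as a substitute for communication. The aim of this paper is to find the rate of exchange between the two. We allow arbitrary local computations, arbitrary aggregation and any number of rounds, and we study the error at every budget, including budgets too small for the optimal rate.

Our main result is a lower bound for all such protocols when $2r+s>1$. Its proof hides the input covariance in a chain of random rotations. To use its labels, a processor needs the image of a vector under the whole chain, and its own inputs reveal almost nothing about that image.

When $r\le1/2$, or when the first inequality in (2) holds, three protocols together match the bound up to logarithmic factors. The first is DSKRR. The second passes a stochastic gradient iterate from processor to processor. The third lets DSKRR abstain on unfamiliar queries and forwards only unfamiliar labeled examples to the center.

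## 2. Theoretical Assessments

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$. Labeled examples are drawn from a distribution $\rho$ with regression function $f_\rho$. Unlabeled inputs and the query $x_*$ are drawn from the marginal $\rho_X$. All draws are independent.

Write $L_K$ for the integral operator of $K$, on $L^2_{\rho_X}$ or on $\mathcal H_K$, and $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$. Let $\mathcal P(K)$ consist of the distributions satisfying

$$
|y|\le1,\qquad f_\rho=L_K^rh_\rho\ \text{ with }\|h_\rho\|_\rho\le1,\qquad \mathcal N(\lambda):=\operatorname{Tr}\big(L_K(L_K+\lambda I)^{-1}\big)\le\lambda^{-s}\quad(\lambda>0). \tag{3}
$$

These are the assumptions of Chang et al. (2017), with constants set to one. Throughout the paper,

$$
0<r\le1,\qquad 0<s\le1,\qquad 2r+s>1. \tag{4}
$$

Positive constants $c,C,C_1,\dots$ depend only on $r$ and $s$.

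In a *protocol with budget $W$*, all parties know the kernel, the parameters, the query and a shared random seed. The center may also hold a pool of $\ell_0\ge0$ unlabeled inputs. At each step, the center uses everything it has seen to choose a processor, and either sends it one bit or requests one bit. A requested bit is a function of that processor's data, its own conversation so far, the query and the seed. After at most $W$ steps, the center outputs $\hat y$. Communication during training is included in $W$.

The *risk* is $E(\hat y-f_\rho(x_*))^2$. Define

$$
\mathcal R=\sup_{(\mathcal X,K)}\ \inf_{\text{protocols}}\ \sup_{\rho\in\mathcal P(K)}E\big(\hat y-f_\rho(x_*)\big)^2,\qquad \Lambda=\log(m\ell+\ell_0+2),
$$

and

$$
\lambda_*=\max\Big\{(n\min\{m,W\})^{-\frac1{2r+s}},\ \min\big\{\ell^{-1},\,(nW)^{-\frac1{2r+2s}},\,(\ell W)^{-\frac1{2r+3s}}\big\}\Big\}. \tag{5}
$$

We first state the lower bound. All results of this section are proved in Section 5.

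**Theorem 1** *Assume (4). For all $m,W\ge1$, $1\le n\le\ell$ and $\ell_0\ge0$,*

$$
\mathcal R\ge c\,\Lambda^{-C}\lambda_*^{2r}.
$$

The size of the central pool enters only through $\Lambda$. The next corollary limits how far DSKRR can be improved.

**Corollary 2** *Assume (4) and $\ell\le N^{1/(2r+s)}$. DSKRR with $\lambda=1/\ell$, run on $\lceil\ell^{2r+s}/n\rceil$ processors with rounded replies, has risk at most $C\ell^{-2r}$ and uses at most $C\Lambda\ell^{2r+s}/n$ bits. On the other hand,*

$$
\mathcal R\ge c\,\Lambda^{-C}\ell^{-2r}\qquad\text{whenever}\qquad W\le\frac{\ell^{2r+2s}}{\max\{n,\ell^{1-s}\}}.
$$

When $n\ge\ell^{1-s}$, the error therefore has a plateau. Apart from logarithmic factors, multiplying the communication of DSKRR by $\ell^s$ gains nothing.

We next give conditions under which Theorem 1 is sharp.

**Theorem 3** *Assume (4), $W\ge C_1\Lambda$, and*

$$
r\le\tfrac12\qquad\text{or}\qquad n\ge\min\big\{\ell,N^{\frac1{2r+s}}\big\}^{1-s}. \tag{6}
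$$

*Then $\mathcal R\le C\Lambda^4\lambda_*^{2r}$. The protocols do not use the central pool.*

The second alternative in (6) holds if there are no unlabeled data, if $s=1$, or if the first inequality in (2) holds.

To describe the cost of the optimal rate, put $\lambda_N=N^{-1/(2r+s)}$, $d_N=\lambda_N^{-s}$ and

$$
B=\begin{cases}\max\big\{1,\min\{d_N,\ nd_N^2/\ell\}\big\},&\ell<1/\lambda_N,\\ 1,&\ell\ge1/\lambda_N.\end{cases}
$$

**Corollary 4** *Assume (4). If (6) holds and $W\ge C_1\Lambda mB$, then $\mathcal R\le C\Lambda^4\lambda_N^{2r}$. Conversely, if $0<\delta<1$, $\ell\le\delta/\lambda_N$ and $W\le\delta mB$, then $\mathcal R\ge c\Lambda^{-C}\delta^{-2r/5}\lambda_N^{2r}$.*

Suppose that (6) holds and that the processors use polylogarithmically many bits on average, as in DSKRR. Up to logarithmic factors, the optimal rate is then attainable exactly when the total number of local inputs satisfies

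$$
m\ell\ \ge\ \min\Big\{mN^{\frac1{2r+s}},\ N^{\frac{2r+3s}{2r+s}}\Big\}. \tag{7}
$$

This is the sharp counterpart of (2). For $r\le1/2$, the second entry of (7) is an amount of unlabeled data that suffices for every number of processors.

## 3. Related Work and Discussion

The sufficient conditions of Chang et al. (2017) have since been improved. Lin and Cevher (2020) allow $m\le N^\beta$ for any $\beta<(2r+s-1)/(2r+s)$, without unlabeled data. Li, Liu and Wang (2019) combine unlabeled data with random features. Liu, Shang and Cheng (2018) prove nearly sharp limits on $m$ for averaged kernel ridge regression with particular kernels. These results concern specified algorithms, so they do not restrict other ways of using the data.

Minimax rates under bit constraints were obtained by Zhu and Lafferty (2018), Szabó and van Zanten (2020), and Zaman and Szabó (2022). Our term $(nW)^{-r/(r+s)}$ is the intermediate rate of Zhu and Lafferty for smoothness $r/s$. Those lower bounds require the center to reconstruct a whole function. They do not apply when messages may depend on the query: with enough unlabeled data, one number per processor suffices. Theorem 1 shows that the same rate can govern a single prediction, because the processors do not know $\rho_X$. To our knowledge, the trade-off (5), including its plateau and the exponent $2r/(2r+3s)$, is new.

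Several of our tools are known.

- Proposition 5 is a van Trees argument (Gill and Levit, 1995). Barnes, Han and Özgür (2020) use Fisher information in this way under bit constraints.
- Lemma 7 is a Gap-Hamming inequality (Chakrabarti and Regev, 2012), essentially the infinitesimal form of a bound of Hadar et al. (2019). A determinant argument for inner products also appears in arXiv:2612.12417.
- Tridiagonal hard instances are standard in optimization; see Arjevani and Shamir (2015). The step specific to our problem is to insert independent rotations along the chain and remove the information in a local sample by coupling.
- Proposition 6 uses leave-one-out arguments (Zhang, 2003; Mourtada and Rosasco, 2022) and an operator recursion like that of Chen et al. (2022).
- Lemma 11 follows analyses of averaged stochastic gradients (Bach and Moulines, 2013; Jain et al., 2018), with random features as in Carratino, Rudi and Rosasco (2018).
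- Selecting examples by leverage, as in Lemma 12, is familiar from selective sampling (Cesa-Bianchi, Gentile and Orabona, 2009).

The results have some limitations. The hard kernel is linear, in a dimension that depends on the sample sizes and the budget, so a particular fixed kernel may be easier. The budget is a total, and some processors may send long messages. We make no privacy claim, and we do not treat $2r+s\le1$. Finally, when (6) fails, our proof gives the upper bound only with the last entry of (5) deleted. The exact rate in that case remains open.

## 4. Error Decomposition

We give one decomposition for the lower bound and one for the upper bounds.

### 4.1 Prior information and transmitted information

Fix a sufficiently large integer $d$. Put $t=\lceil\log_2d\rceil$ and $\nu=(t+1)d$, choose $p\in[\nu^{1-1/s},1]$, and set

$$
\mu=\tfrac14\nu^{-1/s},\qquad \sigma^2=\frac1{8p\nu}\Big(\frac{\mu}{(t+2)^2}\Big)^{2r},\qquad \gamma=\min\Big\{1,\frac{2r+s-1}{s}\Big\}.
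$$

Let $K$ be the linear kernel on the unit ball of $\mathbb R^\nu$.

We first define a *Gaussian model*, which will be truncated to satisfy (3). Independently draw $\theta\sim N(0,\sigma^2I_\nu)$ and Haar orthogonal $d\times d$ matrices $O_1,\dots,O_t$. Put $O_0=I$ and $U_a=O_a\cdots O_0$.

Each example has its own independent variables: latent vectors $g_0,\dots,g_{t+1}\sim N(0,I_d)$, an indicator $b\sim\mathrm{Bernoulli}(p)$, and a noise $\varepsilon$ with density $e^{-2|\varepsilon|}$. Define

$$
z=(O_ag_a-g_{a+1})_{a=0}^t,\qquad x=\sqrt{\mu/p}\;bz,\qquad y=Y(b\langle\theta,z\rangle+\varepsilon), \tag{8}
$$

where $Y(u)=u$ for $|u|\le1/2$ and $Y(u)=\operatorname{sign}u$ otherwise. Call an example *active* if $b=1$. A protocol is run in this model by replacing inputs outside the unit ball with $0$.

Variables of the query carry a star. Put $v=g_{*,0}$, $w=U_tv$ and

$$
S_j=2\Big\langle w,\ \sum_{i\le n}b_{ji}\operatorname{sign}(\varepsilon_{ji})\,g_{ji,t+1}\Big\rangle.
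$$

Let $\mathcal G_0$ be generated by $\theta$, the rotations, the query's variables, the pool and the seed. Let $\mathcal G$ be generated by $\mathcal G_0$ and the transcript. Conditionally on an active query, define the information transmitted by processor $j$ as

$$
\mathcal I_j=E\big(E[S_j\mid\mathcal G]\big)^2.
$$

**Proposition 5** *Every protocol on at most $m$ processors satisfies*

$$
\sup_{\rho\in\mathcal P(K)}E(\hat y-f_\rho(x_*))^2\ge\frac1{(t+2)^2}\Big(Ct^Cd^{2r/s}+\frac1{pd^2}\sum_j\mathcal I_j\Big)^{-1}-Ce^{\Lambda-cd^\gamma}. \tag{9}
$$

**Proof** We may clip $\hat y$ to $[-1,1]$. Put $\tilde g_0=g_0$ and $\tilde g_{a+1}=U_a^Tg_{a+1}$. Given the rotations, these vectors are independent and standard Gaussian, and the blocks of $z$ satisfy

$$
U_a^Tz^{(a)}=\tilde g_a-\tilde g_{a+1}. \tag{10}
$$

The conditional covariance of $z$ therefore has the eigenvalues of the tridiagonal matrix $(-1,2,-1)$ of order $t+1$. They lie in $[4/(t+2)^2,4]$.

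*Truncation.* Fix the rotations and a $\theta$ with $|\theta|^2\le2\nu\sigma^2$. Call $z$ *bad* if $|z|^2>4\nu$ or $|\langle\theta,z\rangle|>1/2$. Since $\nu\sigma^2\le\nu^{-(2r+s-1)/s}$, Gaussian concentration gives $P(z\text{ is bad})\le3e^{-c\nu^\gamma}$. Let $\rho$ be the law obtained from (8) by resetting $b$ to $0$ when $z$ is bad.

Under $\rho$ we have $|x|^2\le4\nu\mu/p\le1$. Memorylessness of the exponential distribution gives $EY(u+\varepsilon)=u$ for $|u|\le1/2$. Hence $f_\rho(x)=\sqrt{p/\mu}\,\langle\theta,x\rangle$.

By the Cauchy–Schwarz inequality, truncation removes at most a fraction $(3P(z\text{ is bad}))^{1/2}$ of the second moment in any direction. For large $d$, the $\nu$ nonzero eigenvalues of $L_K$ thus lie in $[\mu/(t+2)^2,4\mu]$. Moreover,

$$
\mathcal N(\lambda)\le\nu(4\mu/\lambda)^s=\lambda^{-s},\qquad \|f_\rho\|_\rho^2\le4p|\theta|^2\le\big(\mu/(t+2)^2\big)^{2r}.
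$$

It follows that $\rho\in\mathcal P(K)$.

The probability that $|\theta|^2>2\nu\sigma^2$, or that any sampled $z$ is bad, is at most $3e^{\Lambda-c\nu^\gamma}$. Outside this event the two models coincide. Since $E\langle\theta,z_*\rangle^4\le C$, the left side of (9) is at least

$$
p\,E[\Delta^2\mid b_*=1]-Ce^{\Lambda-cd^\gamma},\qquad \Delta=\hat y-\langle\theta,z_*\rangle, \tag{11}
$$

with the expectation taken in the Gaussian model. From now on we condition on $b_*=1$.

*Integration by parts.* Define $\eta\in\mathbb R^\nu$ by $\eta^{(a)}=\frac{a+1}{t+2}U_av$. For any example, summation by parts in (10) gives

$$
\langle\eta,z\rangle=\langle v,\bar g\rangle-\langle w,g_{t+1}\rangle,\qquad \bar g=\frac1{t+2}\sum_{a=0}^{t+1}\tilde g_a. \tag{12}
$$

In particular, $E\langle\eta,z_*\rangle=d/(t+2)$.

Fix all variables except $\theta$ and the noises. Consider the joint density of $\theta$ and the responses $b_{ji}\langle\theta,z_{ji}\rangle+\varepsilon_{ji}$. It is locally Lipschitz with Gaussian decay in $\theta$, and $\hat y$ depends only on the responses. Integrating by parts in $\theta$ along $\eta$, and then averaging over the fixed variables, yields

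$$
\frac d{t+2}=E\Big[\Delta\Big(-\frac{\langle\eta,\theta\rangle}{\sigma^2}+2\sum_j\sum_{i\le n}b_{ji}\operatorname{sign}(\varepsilon_{ji})\langle\eta,z_{ji}\rangle\Big)\Big].
$$

A Gaussian sample mean is independent of the differences in (10). Each $\bar g_{ji}$ is therefore centered and independent of $(\Delta,v,b_{ji},\varepsilon_{ji})$, so its contribution from (12) vanishes. Since $\Delta$ is $\mathcal G$-measurable,

$$
\frac d{t+2}=-E\Big[\Delta\Big(\frac{\langle\eta,\theta\rangle}{\sigma^2}+\sum_jE[S_j\mid\mathcal G]\Big)\Big]. \tag{13}
$$

*Orthogonality.* Let $\mathcal G_k$ be generated by $\mathcal G_0$ and the first $k$ steps. Given $\mathcal G_0$, the variables of different processors are independent, and each partial transcript specifies a product event. They remain independent given $\mathcal G_k$, and the next step changes the conditional law of at most one processor.

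The martingales $E[S_j\mid\mathcal G_k]$ thus start at zero and never move simultaneously. Hence they are orthogonal to one another and to $\langle\eta,\theta\rangle$. Using $E|\eta|^2\le\nu$ and the Cauchy–Schwarz inequality in (13), we obtain

$$
E\Delta^2\ge\frac{d^2/(t+2)^2}{\nu/\sigma^2+\sum_j\mathcal I_j}.
$$

Insert this into (11) and note that $\nu/(pd^2\sigma^2)\le Ct^Cd^{2r/s}$. ∎

### 4.2 DSKRR on familiar inputs

Consider one processor and omit its index. For independent inputs $x_1,x_2,\dots$, put

$$
A_k=\lambda\ell I+\sum_{i\le k}K_{x_i}\otimes K_{x_i},\qquad \tau_k(x)=\langle K_x,A_k^{-1}K_x\rangle_K.
$$

The processor's *familiar set* is $G=\{x:\tau_\ell(x)\le1\}$. If $\lambda\ell\ge1$, then $G=\mathcal X$.

The Sherman–Morrison formula, exchangeability and concavity of the trace function give

$$
E\frac{\tau_k(x_{k+1})}{1+\tau_k(x_{k+1})}=\frac{E\operatorname{Tr}(I-\lambda\ell A_{k+1}^{-1})}{k+1}\le\frac{\mathcal N(\lambda\ell/(k+1))}{k+1}\le(\lambda\ell)^{-s}(k+1)^{s-1}. \tag{14}
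$$

We also use the following consequence of (3):

$$
\min_{f\in\mathcal H_K}\big\{\|f-f_\rho\|_\rho^2+\lambda\|f\|_K^2\big\}=\lambda\langle f_\rho,(L_K+\lambda I)^{-1}f_\rho\rangle_\rho\le\lambda^{\min\{2r,1\}}. \tag{15}
$$

**Proposition 6** *Let $1\le M\le m$ and $0<\lambda\le1$. If $r\le1/2$ or $\lambda\ell\ge1$, then*

$$
E\Big\|\frac1M\sum_{j\le M}\mathbf 1_{G_j}(\hat f_j-f_\rho)\Big\|_\rho^2\le4\lambda^{2r}+\frac{4\lambda^{-s}}{nM}.
$$

**Proof** Given the unordered inputs of a processor, its labeled inputs form a uniform $n$-subset. The conditional mean of $\hat f$ is therefore the noise-free fit

$$
f^\diamond_\ell=A_\ell^{-1}\sum_{i\le\ell}f_\rho(x_i)K_{x_i}.
$$

Since $|y|\le1$ and the sampling is without replacement, the conditional variance of $\hat f(x)$ is at most

$$
\frac\ell n\sum_{i\le\ell}\langle K_x,A_\ell^{-1}K_{x_i}\rangle_K^2\le\frac\ell n\tau_\ell(x).
$$

By (14), $E\int_G\tau_\ell\,d\rho_X\le2\lambda^{-s}/\ell$. The quantity to be bounded is thus at most

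$$
\frac{2\lambda^{-s}}{nM}+E\Big\|\frac1M\sum_{j\le M}\mathbf 1_{G_j}(f^\diamond_{j,\ell}-f_\rho)\Big\|_\rho^2. \tag{16}
$$

Define $f_k^\diamond$ in the same way from $A_k$. Then

$$
f^\diamond_{k+1}-f^\diamond_k=(f_\rho-f_k^\diamond)(x_{k+1})\,A_{k+1}^{-1}K_{x_{k+1}}. \tag{17}
$$

In particular, adding $x_{k+1}$ divides the residual at that point by $1+\tau_k(x_{k+1})$.

Suppose that $r\le1/2$. Exchangeability, the minimizing property of the ridge fit and (15) give

$$
E\|\mathbf 1_G(f_\ell^\diamond-f_\rho)\|_\rho^2\le\frac4{\ell+1}E\sum_{i\le\ell+1}(f^\diamond_{\ell+1}-f_\rho)^2(x_i)\le4\lambda^{2r}.
$$

Jensen's inequality in (16) finishes this case.

Suppose now that $r>1/2$ and $\lambda\ell\ge1$. Then $\tau_k\le1$, $\|f_\rho\|_K\le1$ and $f_\rho-f_k^\diamond=\lambda\ell A_k^{-1}f_\rho$. For $Q_k=EA_k^{-1}$, the Sherman–Morrison formula and Jensen's inequality give

$$
Q_{k+1}\preceq Q_k-\tfrac12E[A_k^{-1}L_KA_k^{-1}]\preceq Q_k-\tfrac12Q_kL_KQ_k\preceq\big(Q_k^{-1}+\tfrac12L_K\big)^{-1}.
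$$

Hence $\ell Q_\ell\preceq2(L_K+\lambda I)^{-1}$, and

$$
\|Ef^\diamond_\ell-f_\rho\|_\rho\le2\lambda\|(L_K+\lambda I)^{-1/2}f_\rho\|_K\le2\lambda^r.
$$

The residual in (17) has absolute value at most one. The Efron–Stein inequality therefore gives

$$
E\|f_\ell^\diamond-Ef_\ell^\diamond\|_\rho^2\le\sum_{i\le\ell}E\|A_\ell^{-1}K_{x_i}\|_\rho^2\le E\int\tau_\ell\,d\rho_X\le2\lambda^{-s}/\ell.
$$

Use these two bounds and the independence of the processors in (16). ∎

Since $|\hat f_j(x)|\le1/\lambda$, rounding a reply to a multiple of $\lambda$ takes $C\log(2/\lambda)$ bits. It changes the bound of Proposition 6 only by a constant factor.

## 5. Proofs

We use the following Chernoff bound twice. If $X$ is a sum of independent Bernoulli variables and $EX\le a$, then

$$
P(X>2a+u)\le e^{-u}. \tag{18}
$$

Entropy, denoted by $H$, is measured in nats.

### 5.1 The lower bound

The first lemma limits what a conversation can reveal about an inner product of independent vectors.

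**Lemma 7** *Let $\xi\sim N(0,I_d)$ be independent of a random element $V$, and let $w'\sim N(0,I_d)$ be a function of $V$. Suppose that $\Pi$ takes finitely many values and that $\xi,V$ are also independent given $\Pi$. Then*

$$
E\big(E[\langle w',\xi\rangle\mid V,\Pi]\big)^2\le4H(\Pi).
$$

**Proof** Let $\Sigma_1,\Sigma_2$ be the covariance matrices of $\xi,w'$ given $\Pi$. Gaussian laws maximize entropy for a given covariance, so

$$
E\log\det\Sigma_1\ge-2I(\xi;\Pi)\ge-2H(\Pi),
$$

and likewise for $\Sigma_2$. Applying $u\ge1+\log u$ to the eigenvalues of $\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2}$ gives

$$
E\operatorname{Var}(\langle w',\xi\rangle\mid V,\Pi)=E[w'^T\Sigma_1w']\ge E\operatorname{Tr}(\Sigma_1\Sigma_2)\ge d-4H(\Pi).
$$

Subtract this from $E\langle w',\xi\rangle^2=d$. ∎

The second lemma shows that knowing each rotation on half of the space says almost nothing about $w$.

**Lemma 8** *Let $v,O_1,\dots,O_t$ and $w$ be as in Section 4.1. Independently, let $\Gamma_1,\dots,\Gamma_t$ be independent standard Gaussian $d\times k$ matrices, with $k\le d/2$. From these variables and independent auxiliary randomness, one can construct $w'\sim N(0,I_d)$ that is independent of*

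$$
\mathcal F_0=\sigma\big(v,\ \Gamma_a,\ O_a\Gamma_a:1\le a\le t\big)
$$

*and satisfies $E|w-w'|^2\le6$.*

**Proof** Let $P_a$ be the orthogonal projection onto the range of $\Gamma_a$. Given $\mathcal F_0$, the rotations are independent and each $O_aP_a$ is known. The restriction of $O_a$ to $\ker P_a$ is a uniformly distributed isometry onto $(\operatorname{ran}O_a\Gamma_a)^\perp$.

Put $w_a=U_av$ and write

$$
w_a=O_aP_aw_{a-1}+\varrho_ae_a,\qquad \varrho_a=|(I-P_a)w_{a-1}|.
$$

Given $\mathcal F_0$ and the earlier rotations, $e_a$ is a uniform unit vector in $(\operatorname{ran}O_a\Gamma_a)^\perp$. Unconditionally, $w_{a-1}$ is standard Gaussian and independent of $P_a$. Thus $\varrho_a$ has the chi distribution with $d-k$ degrees of freedom.

Take a fresh $w_0'\sim N(0,I_d)$ and fresh variables $\chi_a$ with that chi distribution. Define

$$
w_a'=O_aP_aw_{a-1}'+\chi_ae_a.
$$

By induction, the two summands are, given $\mathcal F_0$, independent standard Gaussian vectors on complementary orthogonal subspaces. Hence $w_a'\sim N(0,I_d)$ given $\mathcal F_0$.

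The projection $P_a$ is independent of $(w_{a-1},w_{a-1}')$ and has mean $(k/d)I$. A chi variable has variance at most one. Therefore

$$
E|w_a-w_a'|^2=\frac kdE|w_{a-1}-w_{a-1}'|^2+E(\varrho_a-\chi_a)^2\le\tfrac12E|w_{a-1}-w_{a-1}'|^2+2.
$$

The vector $w'=w_t'$ satisfies $E|w-w'|^2\le2d\,2^{-t}+4\le6$. ∎

We now combine the two lemmas.

**Lemma 9** *Suppose that $d\ge32$ and $\ell p\le d/8$. A protocol with $m'$ processors and budget $W'$ satisfies*

$$
\sum_j\mathcal I_j\le Ct(np+1)(W'+m').
$$

**Proof** Fix $j$ and omit it from the indices of the examples. Let $\Pi_j$ be this processor's conversation, including the direction of each bit. Let $\mathcal F$ be generated by:

- the seed, $\theta$, and this processor's indicators and noises;
- all latent vectors of the query, together with $O_ag_{*,a}$ for $1\le a\le t$;
- the vectors $g_{i,a}$ and $O_ag_{i,a}$ for $0\le a\le t$ and every active local input $i$, labeled or not.

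Given $\mathcal F$, the query is known, and the processor's data are functions of $\Xi=(g_{i,t+1})_{i\le\ell}$. Let $V$ consist of $\mathcal F$, the rotations, the pool, the other processors' data and the auxiliary randomness of Lemma 8. Then $\Xi$ is independent of $V$.

Given $\mathcal F$, each value of $\Pi_j$ specifies a product event in $(\Xi,V)$. Thus $\Xi$ and $V$ are independent given $(\mathcal F,\Pi_j)$. The whole transcript is a function of $(V,\Pi_j)$, so

$$
\mathcal I_j\le E\big(E[S_j\mid V,\Pi_j]\big)^2. \tag{19}
$$

Put $k_0=\sum_{i\le n}b_i$ and $k=1+\sum_{i\le\ell}b_i$. Consider the $\mathcal F$-measurable event

$$
\mathcal E=\{k_0\le2np+t+1,\ k\le d/2\}.
$$

Since $d/2-2\ge2\ell p+t$, inequality (18) gives

$$
E[k_0\mathbf 1_{\mathcal E^c}]=np\,P(\mathcal E^c\mid b_1=1)\le2np\,e^{-t}\le2np/d.
$$

Given the indicators, $S_j$ has second moment $4k_0d$. Hence $\mathcal E^c$ contributes at most $8np$ to (19).

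Now fix indicators in $\mathcal E$ with $k_0\ge1$. We have $S_j=2\sqrt{k_0}\langle w,\xi\rangle$, where, given $\mathcal F$, the vector $\xi$ is a standard Gaussian function of $\Xi$.

Apply Lemma 8, taking as columns of $\Gamma_a$ the $a$-th latent vectors of the query and of the active local inputs. The remaining variables generating $\mathcal F$ are independent of that construction, so $w'$ is standard Gaussian given $\mathcal F$. Lemma 7 applies conditionally on $\mathcal F$ to $\langle w',\xi\rangle$. The remainder $\langle w-w',\xi\rangle$ has second moment at most $6$. Averaging, and using $H(\Pi_j\mid\mathcal F)\le H(\Pi_j)$, gives

$$
\mathcal I_j\le4(2np+t+1)\big(8H(\Pi_j)+12\big)+8np.
$$

A conversation is a word in four letters. Adding a terminal letter gives a prefix code, so $H(\Pi_j)\le(1+E|\Pi_j|)\log5$. Finally, $\sum_j|\Pi_j|\le W'$. ∎

**Proof of Theorem 1** Any protocol can be simulated on $m'=\min\{m,W\}$ processors with budget $W'\le4\Lambda W$. When the original protocol first addresses processor $j$, the center takes an unused processor and sends it the index $j$. The local samples are independent and identically distributed, so the risk is unchanged.

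Apply Proposition 5 to this simulation with

$$
d=\big\lceil(C_2\Lambda)^{1/\gamma}\lambda_*^{-s}\big\rceil,
$$

where $C_2$ is large.

Suppose that the first entry of the maximum in (5) equals $\lambda_*$. Take $p=1$. Then $\mathcal I_j\le ES_j^2=4nd$, and

$$
\frac1{pd^2}\sum_j\mathcal I_j\le\frac{4nm'}d\le4\lambda_*^{-2r}.
$$

Otherwise,

$$
\ell\le\lambda_*^{-1},\qquad nW\le\lambda_*^{-2r-2s},\qquad \ell W\le\lambda_*^{-2r-3s}.
$$

Take $p=\min\{1,d/(8\ell)\}$. Since $d\ge8\ell^s$, we have $p\ge d^{1-1/s}\ge\nu^{1-1/s}$, so this choice is admissible. Lemma 9 gives

$$
\frac1{pd^2}\sum_j\mathcal I_j\le Ct\Lambda\Big(\frac{nW}{d^2}+\frac{\ell W}{d^3}\Big)\le Ct\Lambda\lambda_*^{-2r}.
$$

In both cases, the first term on the right of (9) is at least $ct^{-C}\Lambda^{-1}d^{-2r/s}$, with constants independent of $C_2$. Because $\Lambda\le d^\gamma/C_2$, the remainder is at most half of this when $C_2$ is large enough. Finally, $\lambda_*\ge1/N$ implies $t\le C\Lambda$. Substituting the value of $d$ proves the theorem. ∎

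**Proof of Corollary 2** The upper bound is Proposition 6 with $\lambda=1/\ell$, followed by rounding. Under the stated restriction on $W$, the inner minimum in (5) equals $1/\ell$. The lower bound then follows from Theorem 1. ∎

### 5.2 The upper bound

To transmit functions and inputs, we use shared random features. Let $0<\lambda\le1$ and $q=\lceil4\lambda^{-s}\rceil+2$. From the seed, draw independent centered Gaussian processes $\zeta_1,\dots,\zeta_q$ with covariance $K$. Put

$$
\phi^0=q^{-1/2}(\zeta_1,\dots,\zeta_q),\qquad \phi=\phi^0\,\mathbf 1\{|\phi^0|^2\le2\}.
$$

Let $L_\phi$ be the integral operator on $L^2_{\rho_X}$ with kernel $\phi(x)\cdot\phi(x')$.

**Lemma 10** *Let $\psi$ be $1/\lambda$-Lipschitz on $[0,\infty)$, with $0\le\psi(u)\le5\lambda/(u+\lambda)$. Then*

$$
\|E\psi(L_\phi)f_\rho\|_\rho\le C\lambda^r. \tag{20}
$$

*Moreover,*

$$
E\min_{\beta\in\mathbb R^q}\big\{\|\beta\cdot\phi-f_\rho\|_\rho^2+\lambda|\beta|^2\big\}\le C\lambda^{\min\{2r,1\}}. \tag{21}
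$$

**Proof** Let $(e_i)$ be an orthonormal eigenbasis of $L_K$, with eigenvalues $\mu_i$. In $L^2_{\rho_X}$, write $\zeta_k=\sum_i\sqrt{\mu_i}\,\Gamma_{ik}e_i$ with independent standard Gaussian coefficients. Changing the sign of any $e_i$ preserves the law of $L_{\phi^0}$. Hence $\Psi=E\psi(L_{\phi^0})$ is diagonal, and

$$
0\le\Psi_{ii}\le5\,E\min_\beta\big\{\|\beta\cdot\phi^0-e_i\|_\rho^2+\lambda|\beta|^2\big\}. \tag{22}
$$

The minimum is at most one.

By (3), the number $k_\lambda$ of eigenvalues at least $\lambda$ is at most $2\lambda^{-s}$, and the other eigenvalues sum to at most $2\lambda^{1-s}$. Let $\Gamma$ consist of the $k_\lambda$ rows belonging to the large eigenvalues. For $\mu_i\ge\lambda$, take $\beta$ to be $\sqrt{q/\mu_i}$ times the $i$-th column of $\Gamma^T(\Gamma\Gamma^T)^{-1}$. The mean of the inverse Wishart distribution gives

$$
E|\beta|^2=\frac q{\mu_i(q-k_\lambda-1)}\le\frac2{\mu_i}.
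$$

The error $\beta\cdot\phi^0-e_i$ involves only the remaining, independent rows. Given $\Gamma$, its mean square is at most $2\lambda^{1-s}|\beta|^2/q\le\lambda|\beta|^2/2$. Thus (22) yields $\Psi_{ii}\le30\lambda/(\mu_i+\lambda)$ for every $i$.

A Lipschitz function of self-adjoint operators is Lipschitz in Hilbert–Schmidt norm, with the same constant. Also, $|\phi^0(x)|^2$ has the law of $K(x,x)\chi_q^2/q$. Consequently,

$$
\|E\psi(L_\phi)-\Psi\|\le\frac1\lambda E\|L_\phi-L_{\phi^0}\|_{HS}\le\frac2\lambda\Big(E\int|\phi-\phi^0|^2d\rho_X\Big)^{1/2}\le\frac C\lambda e^{-cq}\le C\lambda.
$$

Together with (3), this proves (20). For $\psi(u)=\lambda/(u+\lambda)$, the minimum in (21) equals $\langle f_\rho,\psi(L_\phi)f_\rho\rangle_\rho$. The same estimates and (15) prove (21). ∎

The next protocol uses no unlabeled data.

**Lemma 11 (Relay)** *If $n\le1/\lambda$ and $4\lambda^{-2r-s}\le N$, there is a protocol with risk at most $C\lambda^{2r}$ and budget $C\Lambda\lambda^{-2r-2s}/n$.*

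**Proof** Put $T=\lceil1/\lambda\rceil$ and $J=\lceil\lambda^{1-2r-s}\rceil$, so that $JT\le4\lambda^{-2r-s}$. List the labeled examples processor by processor, and take $J$ consecutive runs of length $T$. For each run, draw independent features, write $\phi_i=\phi(x_i)$, and compute

$$
\beta_0=0,\qquad \beta_i=\beta_{i-1}+\tfrac14(y_i-\beta_{i-1}\cdot\phi_i)\phi_i,\qquad F=\frac1T\sum_{i=0}^{T-1}\beta_i\cdot\phi.
$$

The center outputs the average of the $J$ values $F(x_*)$.

We have $E[f_\rho-F\mid\phi]=\psi(L_\phi)f_\rho$, where

$$
\psi(u)=\frac{4\big(1-(1-u/4)_+^T\big)}{Tu}.
$$

This function satisfies the hypotheses of Lemma 10. Hence $\|EF-f_\rho\|_\rho\le C\lambda^r$.

To bound the variance, condition on $\phi$ and split $\beta_i=\beta_i'+u_i$. The first recursion uses the labels $f_\rho(x_i)$, and the second uses $y_i-f_\rho(x_i)$. Since $|\phi_i|^2\le2$, every $\beta$ satisfies

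$$
|\beta_i'-\beta|^2\le|\beta_{i-1}'-\beta|^2-\tfrac18\big(\beta_{i-1}'\cdot\phi_i-f_\rho(x_i)\big)^2+\tfrac14\big(\beta\cdot\phi_i-f_\rho(x_i)\big)^2.
$$

Sum over $i$, and apply Jensen's inequality and (21). The noise-free part of $F$ then has mean squared error at most $C\lambda^{\min\{2r,1\}}\le C\lambda^{1-s}$.

For the noise, put $\Sigma=\int\phi\phi^Td\rho_X$. Induction gives $Eu_iu_i^T\preceq I/4$, because

$$
\tfrac14\big(I-\tfrac12\Sigma+\tfrac18\Sigma\big)+\tfrac1{16}\Sigma\preceq\tfrac14I.
$$

For $k\ge i$, it follows that $E[u_k^T\Sigma u_i]\le\frac14\operatorname{Tr}\big(\Sigma(I-\Sigma/4)^{k-i}\big)$. These bounds sum over $k\ge i$ to at most $q$. The noise part of $F$ thus has mean square at most $2q/T\le C\lambda^{1-s}$. Since the runs are independent, the risk is at most

$$
C\lambda^{2r}+C\lambda^{1-s}/J\le C\lambda^{2r}.
$$

Each run visits at most $3T/n$ processors. The iterate and its running sum are passed between them through the center, with entries rounded to multiples of $\lambda/(qT)$. The entries are of size $O(T^2)$. Every update is nonexpansive, so rounding changes the output by at most $C\lambda$. The total cost is at most $C(JT/n)q\log(2/\lambda)$ bits, which gives the stated budget. ∎

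The last protocol uses unlabeled data to decide which examples to send. It relies on the following regret bound (Vovk, 2001; Azoury and Warmuth, 2001). Let $a>0$, and let $(\varphi_k,y_k)_{k\le k_1}$ be any sequence in $\mathbb R^q\times[-1,1]$ with $|\varphi_k|^2\le2$. The forecasts

$$
\hat y_k=\varphi_k^T\Big(aI+\sum_{i\le k}\varphi_i\varphi_i^T\Big)^{-1}\sum_{i<k}y_i\varphi_i
$$

satisfy, for every $\beta\in\mathbb R^q$,

$$
\sum_k\big[(\hat y_k-y_k)^2-(\beta\cdot\varphi_k-y_k)^2\big]\le a|\beta|^2+q\log(1+2k_1/a). \tag{23}
$$

**Lemma 12 (Screening)** *Let $r\le1/2$, $\ell\ge2n$, $1/N\le\lambda\le1$, $M\le m$ and $nM\ge\ell$. There is a protocol with*

$$
\text{risk}\le C\Big(\lambda^{2r}+\frac{\Lambda\lambda^{-s}}{nM}\Big),\qquad \text{budget}\le C\Lambda M+C\Lambda^2\frac{nM\lambda^{-2s}}\ell.
$$

**Proof** Use $M$ processors and one common feature map. Round its coordinates toward zero to multiples of $\sqrt{\lambda/q}$, obtaining $\varphi$. Then $|\varphi|^2\le2$ and $|\varphi-\phi|^2\le\lambda$, so (21) also holds for $\varphi$. Transmitted labels are rounded at random to $\pm1$ without changing their means.

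Processor $j$ computes its familiar set using only its unlabeled inputs, still with penalty $\lambda\ell$. Let $\Omega_j$ be the complement of this set. Adding inputs decreases $\tau_k$, so $G_j^c\subseteq\Omega_j$.

The processor forwards the position, feature vector and rounded label of each labeled input in $\Omega_j$. Each such example costs at most $C\Lambda\lambda^{-s}$ bits. It also reports the number of these examples, the indicator $\mathbf 1_{G_j}(x_*)$ and the rounded value $\hat f_j(x_*)$.

The center runs the forecaster in (23), with $a=\lambda nM$, on the forwarded examples in lexicographic order of $(j,i)$. Let $F_{ji}(x)$ be the forecast it would make at $x$ just before position $(j,i)$. It outputs

$$
\hat y=\frac1M\sum_{j\le M}\Big(\mathbf 1_{G_j}(x_*)\hat f_j(x_*)+\mathbf 1_{G_j^c}(x_*)\frac1n\sum_{i\le n}F_{ji}(x_*)\Big). \tag{24}
$$

Given the features, all unlabeled data and the earlier labeled examples, the example at position $(j,i)$ is a fresh draw. Taking expectations in (23) and using (21) therefore gives

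$$
\frac1{nM}\sum_{j,i}E\|\mathbf 1_{\Omega_j}(F_{ji}-f_\rho)\|_\rho^2\le C\lambda^{2r}+\frac{q\log(1+2/\lambda)}{nM}.
$$

By Jensen's inequality and $G_j^c\subseteq\Omega_j$, this controls the error of the second part of (24). Proposition 6 controls the first part.

It remains to enforce a deterministic budget. Put $R=\lceil\log_2(2N^2)\rceil\le C\Lambda$. Among a processor's unlabeled inputs, take $R$ disjoint blocks of size $\lfloor\ell/(2R)\rfloor$. By (14), the unfamiliar set computed from one block has expected mass at most $4R\lambda^{-s}/\ell$. These $R$ sets are independent, and each contains $\Omega_j$. Markov's inequality gives

$$
P\big(\rho_X(\Omega_j)>\bar p\big)\le2^{-R},\qquad \bar p=8R\lambda^{-s}/\ell.
$$

By (18), more than $2nM\bar p+R$ examples are selected with probability at most $(M+1)2^{-R}\le1/N$.

The center first collects the counts. If their sum exceeds this limit, it stops and outputs $0$. This adds at most $1/N$ to the risk. Since $nM\ge\ell$, the resulting protocol has the stated budget. ∎

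**Proof of Theorem 3** Put $\lambda=C_3\Lambda^2\lambda_*$, with $C_3$ large. If $\lambda\ge1$, output $0$. Otherwise $1/N\le\lambda<1$, and (4) and (5) give

$$
N_\lambda:=\lambda^{-2r-s}\le\frac{n\min\{m,W\}}{C_3\Lambda^2}.
$$

Put $M=\lceil N_\lambda/n\rceil\le m$. For large $C_1$ and $C_3$, sending $C\Lambda$ bits from each of $M$ processors costs at most $W/2$.

If $\lambda\ell\ge1$, use DSKRR on these processors. Proposition 6 gives risk at most $C\lambda^{2r}$.

Suppose that $\lambda\ell<1$. The inner minimum in (5) is then attained at its second or third entry, so

$$
\min\Big\{\frac{\lambda^{-2r-2s}}n,\ \frac{\lambda^{-2r-3s}}\ell\Big\}\le\frac W{C_3\Lambda^2}. \tag{25}
$$

If $\ell\le2n\lambda^{-s}$, the first entry in (25) is at most twice the minimum. Lemma 11 then gives risk at most $C\lambda^{2r}$ within the budget. This case always occurs under the second alternative in (6), because $\ell<1/\lambda\le N^{1/(2r+s)}$ then implies $\ell\le n\ell^s\le n\lambda^{-s}$.

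In the remaining case, $\ell>2n\lambda^{-s}$ and $r\le1/2$. The minimum in (25) is its second entry, and $\ell\le N_\lambda\le nM\le2N_\lambda$. Lemma 12 fits within the budget and gives risk at most $C\Lambda\lambda^{2r}$.

In every case the risk is at most $C\Lambda^4\lambda_*^{2r}$. ∎

**Proof of Corollary 4** By (5), $\lambda_*=\lambda_N$ exactly when $W\ge m$ and at least one of

$$
\ell\ge1/\lambda_N,\qquad nW\ge Nd_N,\qquad \ell W\ge Nd_N^2
$$

holds. This is equivalent to $W\ge mB$, so Theorem 3 gives the first assertion.

For the converse, note that $2r+3s\le5$. If $B=1$, the first entry of the maximum in (5) is at least $\delta^{-1/5}\lambda_N$. If $B>1$, each entry of the inner minimum is at least $\delta^{-1/5}\lambda_N$. Apply Theorem 1. ∎

## 6. A Worked Example

We illustrate the results by evaluating their exponents. Take $r=1/2$ and $s=1/4$. The optimal rate is $N^{-4/5}$, and $d_N=N^{1/5}$. Condition (2) requires $m\le N^{2/5}$ and $\ell\ge N$.

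For polynomially many inputs, Corollary 4 gives the following average number of bits per processor needed for the optimal rate. Logarithmic factors are ignored in the rate, the costs and the boundaries.

| Processors $m$ | Cost $N^{1/5}$ | Decreasing cost | Cost $1$ |
|---|---|---|---|
| $N^{2/5}$ | $\ell<N^{4/5}$ | none | $\ell\ge N^{4/5}$ |
| $N^{1/2}$ | $\ell\le N^{7/10}$ | $N^{9/10}/\ell$ for $N^{7/10}<\ell<N^{4/5}$ | $\ell\ge N^{4/5}$ |
| $N^{9/10}$ | $\ell\le N^{3/10}$ | $N^{1/2}/\ell$ for $N^{3/10}<\ell<N^{1/2}$ | $\ell\ge N^{1/2}$ |

In the first row, unlabeled data save nothing until DSKRR reaches the optimal rate. In the second, screening lowers the cost gradually to $N^{1/10}$ before a jump. In the third, screening reaches polylogarithmic average cost with only $N^{1/2}$ inputs per processor.

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.

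K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 43, 2001.

F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NIPS*, 2013.

L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

L. Carratino, A. Rudi, and L. Rosasco. Learning with SGD and random features. *NeurIPS*, 2018.

N. Cesa-Bianchi, C. Gentile, and F. Orabona. Robust bounds for classification via selective sampling. *ICML*, 2009.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

X. Chang, S.-B. Lin, and D.-X. Zhou. Distributed semi-supervised learning with kernel ridge regression. *Journal of Machine Learning Research*, 18(46):1–22, 2017.

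Y. Chen, E. Epperly, J. Tropp, and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503, 2022.

R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Parallelizing stochastic gradient descent for least squares regression: mini-batching, averaging, and model misspecification. *Journal of Machine Learning Research*, 18, 2018.

J. Li, Y. Liu, and W. Wang. Towards sharp analysis for distributed learning with random features. arXiv:1906.03155, 2019.

J. Lin and V. Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. *Journal of Machine Learning Research*, 21, 2020.

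M. Liu, Z. Shang, and G. Cheng. How many machines can we use in parallel computing for kernel ridge regression? arXiv:1805.09948, 2018.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

*Scalable estimation and inference for feature-distributed high-dimensional data.* arXiv:2612.12417, 2026.

B. Szabó and H. van Zanten. Adaptive distributed methods under communication constraints. *Annals of Statistics*, 48, 2020.

V. Vovk. Competitive on-line statistics. *International Statistical Review*, 69, 2001.

A. Zaman and B. Szabó. Distributed nonparametric estimation under communication constraints. arXiv:2204.10373, 2022.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15, 2003.

Y. Zhu and J. Lafferty. Distributed nonparametric regression under communication constraints. *ICML*, 2018.
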